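# Optimal Margins and Uniform Approximation for Piecewise-Testable Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kontorovich, Cortes and Mohri proved that every piecewise-testable language is the positive side of a finitely supported hyperplane in the space of subsequence features. This paper strengthens that theorem in two directions.

First, we determine how good the hyperplane can be. For $n$-piecewise-testable languages over a fixed alphabet of $q\ge2$ symbols, the optimal margin is $2^{-\Theta(n^{q-1}\log n)}$ in the worst case, and subsequences of length $(1+o(1))(n/q)^q$ are necessary and sufficient. Second, we show that the threshold can be dispensed with. The characteristic function of every piecewise-testable language is a limit of finite linear combinations of the features, uniformly over all strings and at a polynomial rate. Our rate is optimal for two symbols.

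As an application, we obtain a bounded subsequence kernel, independent of $n$ and computable in polynomial time, whose margin on these languages is optimal among all kernels up to a constant factor in the exponent.

*Key words:* piecewise-testable languages, Simon's congruence, subsequence kernels, margin theory, uniform approximation.

## 1 Motivation

One way to learn a language is to embed strings in a Hilbert space and search for a separating hyperplane. The existence of the hyperplane makes this possible, but the cost of learning depends on its margin.

Kontorovich, Cortes and Mohri [12] settled the existence question for Simon's piecewise-testable languages [16]. Their embedding has one binary feature for each string $u$, which records whether $u$ is a subsequence of the input. Their main result (Theorem 2 and Corollary 1 of [12]) is that every piecewise-testable language is separated by a weight vector of finite support. The proof uses Higman's theorem and gives no estimate of the margin or of the length of the subsequences involved. The same authors studied conditions for a positive margin with other rational kernels [5].

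On the computational side, Angluin et al. [2] later gave hardness results for learning even a single subsequence feature. On the combinatorial side, much is now known for a fixed alphabet of size $q$. Karandikar, Kufleitner and Schnoebelen [10] proved that Simon's congruence of order $n$ has $2^{\Theta(n^{q-1}\log n)}$ classes. This number is the VC-dimension of the $n$-piecewise-testable languages. Karandikar and Schnoebelen [11] bounded the length of the minimal strings in a class. Their theorem quickly yields a hyperplane using short subsequences, which we record in Proposition 1, but its weights are doubly exponential in $n$.

This paper proves the following results, which to our knowledge are new.

1. Every $n$-piecewise-testable language is separated by integer weights of total absolute value $2^{O(n^{q-1}\log n)}$, a polynomial in the VC-dimension. The resulting margin is optimal up to the constant in the exponent.
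2. Subsequences of length $(1-o(1))(n/q)^q$ are sometimes unavoidable, although the language is defined by subsequences of length at most $n$. This matches Proposition 1, including the leading constant.
3. For every piecewise-testable language and every $\gamma>0$, some finite linear combination of the features is within $\gamma$ of the characteristic function on all strings. The separability theorem of [12] follows by taking any $\gamma<1/2$.

The third result does not follow from the Stone–Weierstrass theorem, because the span of the features is not closed under products. Möbius inversion on the subsequence order [3] expands any function in the features, but the expansion is in general infinite and need not converge uniformly.

Section 2 fixes the notation. Section 3 constructs the large-margin hyperplane, and Section 4 gives the matching lower bounds. Section 5 proves the approximation theorem. Section 6 introduces the bounded kernel and derives its learning guarantee.

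## 2 Preliminaries

Throughout, $\Sigma$ is an ordered alphabet of $q\ge2$ symbols, $n\ge1$, and $\epsilon$ is the empty string. Asymptotic notation refers to fixed $q$. We write $[r]=\{1,\dots,r\}$, and $1_I$ for the indicator of a set $I$.

The $i$th symbol of $x$ is $x[i]$. A *factor* is a contiguous substring $x[i{:}j]$, and $x|_P$ is the string read at a set $P$ of positions. We write $u\sqsubseteq x$ if $u=x|_P$ for some $P$. A *run* is a maximal nonempty factor made of one repeated symbol. A string is *reduced* if all its runs have length one. The reduced string $\bar x$ is obtained by shrinking each run of $x$ to one symbol.

The *greedy matching* of $v$ in $x$ scans $x$ from the left and matches the next symbol of $v$ whenever possible. It exhausts $v$ iff $v\sqsubseteq x$. Suppose that $v,x\in B^*$, where $B\subseteq\Sigma$, and that $v\not\sqsubseteq x$. The scan then divides $x$ into at most $|v|-1$ matched symbols and at most $|v|$ factors, each of which misses a symbol of $B$. We call this *cutting $x$ along $v$*. It is a variant of the factorizations of [7,10].

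Write $x\sim x'$ if $x$ and $x'$ have the same subsequences of length at most $n$. This relation is a congruence. A language is *$n$-piecewise-testable* ($n$-PT) if it is a union of classes, and PT if it is $n$-PT for some $n$.

Let $\phi_u(x)$ be $1$ if $u\sqsubseteq x$ and $0$ otherwise, and let $\phi(x)=(\phi_u(x))_{u\in\Sigma^*}$. A vector $w$ *defines* the language $\{x:\langle w,\phi(x)\rangle>0\}$. Its *degree* is $\sup\{|u|:w_u\ne0\}$. We denote by $W_d$ the span of the functions $\phi_u$ with $|u|\le d$.

Given a language $L$, put $y(x)=1$ on $L$ and $y(x)=-1$ elsewhere. The *margin* of $w$ for $L$ is
$$\rho=\inf_{x\in\Sigma^*}\frac{y(x)\langle w,\phi(x)\rangle}{\|w\|_2}.\tag{1}$$

## 3 Large-Margin Separability of Piecewise-Testable Languages

This section constructs a hyperplane with small weights for a given $n$-PT language $L$. For each reduced string $s$, we interpolate $y$ on the strings $x$ with $\bar x=s$. We then weight the interpolants so that the errors of each are dominated by the weights of longer ones. Domination by increasing weights is also the mechanism of the decision lists of [12]. Here it takes only $O(n^{q-1})$ levels, each costing a factor polynomial in $n$. Set
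$$N=2q\cdot q!\,(n+2)^{q-1}.\tag{2}$$

### 3.1 Light Positions and Moves

For $B=\{b_1<\dots<b_k\}\subseteq\Sigma$ with $k\ge2$, let $h_B=(b_1\cdots b_k)^{n+2}$. A string $z$ is *full* if the set $B$ of its symbols has at least two elements and $h_B\sqsubseteq z$. A position of a string is *heavy* if it lies in a full factor, and *light* otherwise.

**Lemma 1 (Light positions)**

*(a) A light position of $x$ is light in every factor containing it.*

*(b) A position of $x$ is light iff the corresponding position of $\bar x$ is light. In particular, we may speak of light runs.*

*(c) Let $z$ be full with set of symbols $B$. If $z'\in B^*$ has a subsequence obtained from $z$ by erasing at most two symbols, then $z'\sim z$.*

**Proof.** Part (a) is immediate. For (b), a full factor stays full when it is extended to a union of runs. Since $h_B$ is reduced, a string $z$ is full iff $\bar z$ is full. For (c), both $z$ and $z'$ contain $(b_1\cdots b_k)^n$. Their subsequences of length at most $n$ are therefore exactly the strings of length at most $n$ over $B$. □

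**Definition 1** *Let $s,s'$ be reduced and $j\ge1$. There is a* move of score $j$ *from $s$ to $s'$, written $s\to_js'$, if $|s'|\le|s|+2j$ and $s'$ has disjoint sets of positions $P,Q$ such that $s'|_P=s$, $|Q|=j$, and the elements of $Q$ lie in $j$ distinct light runs of $s'|_{P\cup Q}$.*

**Lemma 2 (Bounded total score)** *Every sequence of consecutive moves has total score less than $N$.*

**Proof.** Put $\nu=n+2$. Let $\Lambda_k$ be the supremum of the number of light runs in a string with at most $k$ distinct symbols, so that $\Lambda_1=1$. Let $x\in B^*$ with $|B|=k\ge2$. If $h_B\sqsubseteq x$, there is no light run. Otherwise, cut $x$ along $h_B$. Each light run contains a matched symbol or is a light run of one of the factors. Hence $\Lambda_k+1\le k\nu(\Lambda_{k-1}+1)$, and
$$\Lambda_k+1\le2\,k!\,\nu^{k-1}.\tag{3}$$

Define a *history* to consist of sets $P_0\subseteq\dots\subseteq P_T$ of positions of a string $z$ and possibly empty sets $Q_t\subseteq P_t\setminus P_{t-1}$, subject to two conditions:

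- each $z|_{P_t}$ is reduced;
- the elements of $Q_t$ lie in distinct light runs of $z|_{P_{t-1}\cup Q_t}$.

Its score is $\sum_t|Q_t|$. By composing embeddings, a sequence of moves gives a history of the same score in its last string. By Lemma 1(a), intersecting all sets of a history with an interval of positions gives another history.

Let $N_k$ be the supremum of the scores of histories in which $z|_{P_T}$ has at most $k$ distinct symbols. Then $N_1\le1$, since a reduced string over one symbol has length at most one.

Let $z|_{P_T}\in B^*$ with $|B|=k\ge2$. If $h_B\sqsubseteq z|_{P_0}$, the score is zero. Otherwise, let $\tau$ be the last index with $h_B\not\sqsubseteq z|_{P_\tau}$. The sets $Q_t$ with $t>\tau+1$ are empty. The set $Q_{\tau+1}$, if present, has at most $\Lambda_k$ elements. The sets $Q_1,\dots,Q_\tau$ are disjoint subsets of $P_\tau$. To count their elements, cut $z|_{P_\tau}$ along $h_B$. Each matched symbol accounts for at most one element. Each factor accounts for at most $N_{k-1}$, by restricting the first $\tau$ steps of the history to it. Thus
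$$N_k+1\le k\nu(N_{k-1}+1)+\Lambda_k .$$
Together with (3), induction gives $N_k+1\le2k\cdot k!\,\nu^{k-1}$. □

### 3.2 Local Interpolation

Let $s=a_1\cdots a_r$ be reduced. For a vector $e$ of $r$ nonnegative integers, write $s^e=a_1^{e_1}\cdots a_r^{e_r}$. Let $g(e)=y(s^e)$ if all $e_i\ge1$, and $g(e)=0$ otherwise. This function has two invariance properties, the second by Lemma 1(c).

- (I1) $g(e)$ does not change when one coordinate $e_i$ varies over values at least $n$.
- (I2) If position $i$ is heavy in $s$, then $g(e)$ does not change when $e_i$ varies over values at least $1$.

For $e$ with positive coordinates, put $c(e)=\sum_{I\subseteq[r]}(-1)^{|I|}g(e-1_I)$. By (I1), $c(e)=0$ unless $e\in[n]^r$. Define
$$\Psi_s=\sum_{e\in[n]^r}c(e)\,\phi_{s^e}.\tag{4}$$
In particular, $\Psi_\epsilon$ is the constant $y(\epsilon)$. The coefficients of $\Psi_s$ are integers of total absolute value at most $(2n)^r$, and $\Psi_s(x)=0$ unless $s\sqsubseteq x$. The next lemma charges the errors of $\Psi_s$ to moves.

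**Lemma 3 (Errors yield moves)** *If $s$ is reduced and $s\sqsubseteq x$, then*
$$|\Psi_s(x)-y(x)|\le\sum_{j\ge1}\ \sum_{s'\sqsubseteq x:\ s\to_js'}\bigl(2+(2n|s|)^j\bigr).\tag{5}$$

**Proof.** Identify the runs of $x$ with the positions of $\bar x$. A *placement* is a set $P=\{p_1<\dots<p_r\}$ of runs with $\bar x|_P=s$. Put $p_0=0$. Let $\alpha_i$ count the occurrences of $a_i$ in the runs strictly between $p_{i-1}$ and $p_i$, and let $\beta_i$ be $\alpha_i$ plus the length of run $p_i$. The vector $\alpha$ determines $P$. Let $J(P)=\{i:\alpha_i>0\}$.

Suppose that the greedy matching of $s^e$ completes its first $i-1$ blocks in run $p_{i-1}$. Adjacent symbols of $s$ differ, so it completes the $i$th block in run $p_i$ iff $\alpha_i<e_i\le\beta_i$. The positive vectors $e$ with $s^e\sqsubseteq x$ are thus partitioned into the boxes $\prod_i(\alpha_i,\beta_i]$, one for each placement. The sum of $c$ over a box telescopes, giving
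$$\Psi_s(x)=\sum_PT(P),\qquad T(P)=\sum_{I\subseteq J(P)}(-1)^{|I|}g(e^I),\tag{6}$$
where $e^I_i=\alpha_i$ for $i\in I$ and $e^I_i=\beta_i$ otherwise. The other subsets $I$ have been omitted because they produce a zero coordinate.

*Placements with $J(P)\ne\emptyset$.* Suppose that $T(P)\ne0$, and write $J=J(P)$ and $j=|J|$. By (I1) and (I2), each $i\in J$ satisfies $\alpha_i<n$ and is light in $s$. For a given $J$, there are therefore at most $n^j$ such placements, and their total contribution is at most $(2n)^j$ in absolute value.

For $i\in J$, there is a run of $a_i$ strictly between $p_{i-1}$ and $p_i$. The next run has a symbol $b_i\ne a_i$ and also precedes $p_i$. Form $s'$ from $s$ by replacing $a_i$ with $a_ib_ia_i$ for each $i\in J$. Then $s'$ is reduced, $s'\sqsubseteq x$, and $|s'|=|s|+2j$.

In each inserted triple, regard the second $a_i$ as the original position and put the first in $Q$. The original positions together with $Q$ spell $s$ with the symbols in $J$ doubled. These doubled runs are light by Lemma 1(b), so $s\to_js'$. There are at most $|s|^j$ sets $J$ of size $j$. Hence the terms $(2n|s|)^j$ in (5) cover all these placements.

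*The placement with $J(P)=\emptyset$.* There is exactly one, namely the one whose box contains $(1,\dots,1)$. Write $x\langle P\rangle$ for the concatenation of the runs in $P$, so that $T(P)=y(x\langle P\rangle)$. If $x\langle P\rangle\sim x$, this equals $y(x)$. Otherwise it differs from $y(x)$ by at most $2$, and it suffices to find one move from $s$ to a subsequence of $x$.

Choose $P'\supseteq P$, minimal under inclusion, such that $s'=\bar x|_{P'}$ is reduced and $x\langle P'\rangle\sim x$. Such a set exists because the set of all runs has both properties. The set $Q=P'\setminus P$ is nonempty. We claim that its elements are light in $s'$, which gives $s\to_{|Q|}s'$.

Suppose that $i\in Q$ lies in a full factor $z$ of $s'$. If erasing $i$ leaves a reduced string, remove $i$ from $P'$. If not, the two neighbors of $i$ in $s'$ carry the same symbol. At least one lies in $z$, so we may extend $z$ to contain both. They are not both in $P$, because $s$ is reduced. Remove $i$ and a neighbor belonging to $Q$.

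In either case, the remaining set contains $P$ and spells a reduced string. By Lemma 1(c), the concatenation of the runs of $x$ corresponding to $z$ is equivalent to $z$ both before and after the removal. The class of $x\langle P'\rangle$ is therefore unchanged, contradicting minimality. □

### 3.3 Main Result

**Theorem 1 (Large-margin separation)** *For every $n$-PT language there is an integer vector $w$ such that*
$$y(x)\langle w,\phi(x)\rangle\ge1\quad\text{for all }x\in\Sigma^*,\qquad\|w\|_1\le N^{7N}.\tag{7}$$
*Each string in its support has fewer than $2N$ runs, all of length at most $n$. In particular, $w$ has margin at least $2^{-O(n^{q-1}\log n)}$ and degree $O(n^q)$.*

**Proof.** Let $\mathcal S$ consist of $\epsilon$ and all strings reachable from it by moves. For $s\in\mathcal S$, let $\kappa(s)$ be the largest total score of a sequence of moves from $\epsilon$ to $s$. By Lemma 2, $|s|\le2\kappa(s)\le2N-2$. If $s\in\mathcal S$ and $s\to_js'$, then $s'\in\mathcal S$ and $\kappa(s')\ge\kappa(s)+j$.

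With $A=48nN^3$, define
$$F=\sum_{s\in\mathcal S}A^{\kappa(s)}\Psi_s,\qquad S(x)=\sum_{s\in\mathcal S,\ s\sqsubseteq x}A^{\kappa(s)}\ge1,$$
and let $w$ be the vector of coefficients of $F$.

For $s\in\mathcal S$ we have $2+(2n|s|)^j\le(4nN)^j$. For given $s'\in\mathcal S$ and $j$, at most $(2N)^{2j}$ strings $s$ satisfy $s\to_js'$, since each arises by erasing at most $2j$ positions. Applying Lemma 3 and summing over $s$ first, we obtain
$$|F(x)-y(x)S(x)|\le\sum_{s'\in\mathcal S,\ s'\sqsubseteq x}A^{\kappa(s')}\sum_{j\ge1}\Bigl(\frac{16nN^3}{A}\Bigr)^j=\frac{S(x)}2 .$$
Thus $y(x)F(x)$ is a positive integer. Finally, $|\mathcal S|\le q^{2N}$ and $N\ge4qn$, so
$$\|w\|_1\le q^{2N}A^N(2n)^{2N}=(192\,q^2n^3N^3)^N\le N^{7N}.$$
The description of the support follows from (4). □

If the size of the weights is disregarded, the constant in the degree can be improved by the following known result.

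**Theorem 2 ([11, Theorem 3.7 and Eq. (3.12)])** *Every $x\in\Sigma^*$ has a subsequence $u\sim x$ with $|u|<(n/q+2)^q$.*

**Proposition 1** *Every $n$-PT language is defined by a vector of degree less than $(n/q+2)^q$.*

**Proof.** Let $U$ be the set of strings of length less than $(n/q+2)^q$. Let $\ell(u)$ count the distinct subsequences of $u$ of length at most $n$. Put $w_u=y(u)(|U|+1)^{\ell(u)}$ on $U$ and $w_u=0$ elsewhere. If $u\sqsubseteq x$, then $\ell(u)\le\ell(x)$, with equality iff $u\sim x$. By Theorem 2, equality holds for some $u\in U$. All terms of $\langle w,\phi(x)\rangle$ with equality have sign $y(x)$, and any one of them outweighs all the terms with strict inequality together. □

## 4 Limits of Linear Separability

This section shows that a single language witnesses the optimality of both bounds of Section 3. The family of strings comes from [10,11]. The use of parity on a cube follows Minsky and Papert [14].

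**Theorem 3 (Lower bounds)** *Let $n\ge q$, $\lambda=\lfloor n/q\rfloor$ and $r=(\lambda+1)^{q-1}$. There is an $n$-PT language for which every defining vector has degree at least $(\lambda-1)r$ and margin at most $(18/\lambda)^{r/2}$.*

**Proof.** Write $\Sigma=\{a_1,\dots,a_q\}$ and $a=a_1$. Define
$$X_1=\{a^j:0\le j\le\lambda\},\qquad X_i=X_{i-1}(a_iX_{i-1})^\lambda .$$
Distinct elements of $X_i$ are distinguished by a subsequence of length at most $i\lambda$. This follows by induction: for $v,z_0,\dots,z_\lambda$ not containing $a_i$,
$$a_i^jva_i^{\lambda-j}\sqsubseteq z_0a_iz_1\cdots a_iz_\lambda\iff v\sqsubseteq z_j .$$
The elements of $X_q$ are thus pairwise inequivalent. They are the strings
$$x(e)=a^{e_1}c_1a^{e_2}\cdots c_{r-1}a^{e_r},\qquad e\in\{0,\dots,\lambda\}^r,$$
for fixed symbols $c_i\ne a$.

Let $E$ be the set of $e\in[\lambda]^r$ all of whose coordinates have the parity of $\lambda$. Then $|E|\ge(\lambda/2)^r$, and the cubes $\{e-1_I:I\subseteq[r]\}$, $e\in E$, are disjoint. Put
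$$\mu_e=\sum_{I\subseteq[r]}(-1)^{|I|}\phi(x(e-1_I)).\tag{8}$$

This is a signed sum of unit vectors, one for each pair $(u,I)$ with $u\sqsubseteq x(e-1_I)$. Consider the greedy matching of such a pair. Suppose that, for some $i$, it uses fewer than $e_i-1$ symbols of the $i$th block of $a$'s. Take the first such $i$ and toggle its membership in $I$. Matching stopped before the end of this block, so the new greedy matching uses the same number of symbols in every block and the same symbols $c_j$. This is a sign-reversing involution, and all such pairs cancel.

In a remaining pair, at least $e_i-1$ symbols of block $i$ are matched, for every $i$. The pair is determined by one of three choices for each block (its length and the number of matched symbols) and one of two for each $c_j$. Consequently
$$\|\mu_e\|_2\le6^r,\qquad(\mu_e)_u=0\ \text{ if }\ |u|<\textstyle\sum_i(e_i-1).\tag{9}$$

By averaging over random signs, there are $\sigma_e=\pm1$ with $\|\sum_{e\in E}\sigma_e\mu_e\|_2\le6^r\sqrt{|E|}$. Let $L$ be the union of the classes of those $x(e-1_I)$ for which $\sigma_e(-1)^{|I|}=1$.

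If $w$ defines $L$, then $\sigma_e\langle w,\mu_e\rangle>0$ for every $e\in E$. Taking $e=(\lambda,\dots,\lambda)$ in (9) gives the degree bound. If $w$ has norm one and margin $\rho$, then
$$|E|\,2^r\rho\le\Bigl\langle w,\sum_{e\in E}\sigma_e\mu_e\Bigr\rangle\le6^r\sqrt{|E|},$$
which gives the margin bound. □

Theorems 1 and 3 and Proposition 1 combine as follows.

**Corollary 1** *The largest margin achievable for every $n$-PT language is $2^{-\Theta(n^{q-1}\log n)}$. For $n\ge2q$, the least degree sufficient for every $n$-PT language lies between $(n/q-2)^q$ and $(n/q+2)^q$.*

## 5 Uniform Approximation of Piecewise-Testable Languages

So far we have controlled the sign of a linear combination of features. This section controls its value. We first approximate the indicator of the nonempty strings and then reduce the general case to that one.

### 5.1 Definitions

Fix a nonempty $B\subseteq\Sigma$. Let $\mathcal V$ be the space of functions $F:B^*\to\mathbb R$ with $F(\epsilon)=0$ and finite *variation*
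$$\|F\|=\sup_{x\in B^*}\sum_{t=1}^{|x|}\bigl|F(x[1{:}t])-F(x[1{:}t-1])\bigr|.\tag{10}$$
Note that $\|F\|_\infty\le\|F\|$. Operator norms refer to the variation. Let $\chi\in\mathcal V$ be the indicator of $B^+$, so that $\|\chi\|=1$.

For $a\in B$, let $H_aF(x)$ be the value of $F$ on the longest prefix of $x$ ending in $a$, or $0$ if there is none. Then $\|H_a\|\le1$ and $H_a\chi=\phi_a$. For $u\ne\epsilon$, the function $H_a\phi_u$ is $\phi_u$ if $u$ ends in $a$, and $\phi_{ua}$ otherwise. The operator $M=\sum_{a\in B}H_a$ therefore satisfies
$$\|M\|\le q,\qquad M^d\chi\in\operatorname{span}\{\phi_u:u\in B^+,\ |u|\le d\}\quad(d\ge1).\tag{11}$$

### 5.2 Approximating the Nonempty Strings

Inverting $M+\eta$ turns out to be a process of repeated averaging. Bounds on the total movement of averaging processes are familiar from the study of consensus [4,8]. We need one that is uniform in $\eta$.

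**Lemma 4 (Resolvent bounds)** *For $\eta>0$, the operator $M+\eta$ has an inverse $R_\eta$ on $\mathcal V$. It satisfies $\|R_\eta F\|_\infty\le\|F\|$ and $\|R_\eta\|\le q/\eta$.*

**Proof.** Consider the equation $(M+\eta)C=F$, with $C(\epsilon)=0$, along the prefixes of a string $x$. Let $c_t$, $F_t$ and $v_b(t)$ be the values of $C$, $F$ and $H_bC$ at $x[1{:}t]$. All vanish at $t=0$, and the equation reads
$$\eta c_t+\sum_{b\in B}v_b(t)=F_t,\qquad v_b(t)=\begin{cases}c_t&\text{if }b=x[t],\\ v_b(t-1)&\text{otherwise.}\end{cases}\tag{12}$$
The coefficient of $c_t$ is $1+\eta$, so these relations determine a unique function $C$.

The sequence $(F_t)$ is a linear combination of unit steps whose coefficients have total absolute value at most $\|F\|$. By linearity, it suffices to prove that $|c_t|\le1$ and $\eta\sum_t|c_t-c_{t-1}|\le q$ when $F_t$ is $0$ for $t<t_0$ and $1$ for $t\ge t_0$.

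In that case $c_t=0$ before $t_0$, and $c_{t_0}=1/(1+\eta)$. For $t>t_0$ and $a=x[t]$, subtracting consecutive equations gives
$$c_t=v_a(t)=\frac{v_a(t-1)+\eta c_{t-1}}{1+\eta}.\tag{13}$$
All values thus stay in $[0,1]$. Define
$$\Gamma_t=\sum_{b<b'}|v_b(t)-v_{b'}(t)|+\eta\sum_b|c_t-v_b(t)|,$$
so that $\Gamma_{t_0}=|B|-1$. For $t>t_0$ and $b\ne a$, the value $v_b$ does not change, and (13) gives
$$|v_a(t)-v_b|+\eta|c_t-v_b|\le|v_a(t-1)-v_b|+\eta|c_{t-1}-v_b| .$$
The term $\eta|c_{t-1}-v_a(t-1)|$, which equals $\eta(1+\eta)|c_t-c_{t-1}|$, is replaced by zero. No other term changes. Hence $\eta|c_t-c_{t-1}|\le\Gamma_{t-1}-\Gamma_t$. Summing over $t>t_0$ and adding $\eta c_{t_0}\le1$ completes the proof. □

Call $G$ a *$(k,\delta,V)$-detector* for $B$ if it is a linear combination of the $\phi_u$ with $u\in B^+$ and $|u|\le k$, and if $\|G-\chi\|_\infty\le\delta$ and $\|G\|\le V$.

**Lemma 5 (Detectors)**

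*(a) For $0<\delta\le1$, there is a $(k,\delta,2q)$-detector with $k\le(8q/\delta)^{4q}$.*

*(b) If $|B|\le2$, there is a $(k,\frac1{2k},2)$-detector for every $k\ge1$.*

**Proof.** (a) We approximate $R_\eta$ by a polynomial $X$ in $M$, using the Newton–Schulz iteration [15] while decreasing $\eta$. We maintain the invariant that the residual $Z=1-(M+\eta)X$ has norm at most $1/4$. By (11), it holds initially with $\eta=4q$ and $X=1/\eta$, and $Z$ then has degree one.

Since $X=(1-Z)R_\eta$, the invariant and Lemma 4 give $\|X\|\le5q/(4\eta)$. Put $\eta'=\eta(1-\frac1{5q})$. Then
$$Z'=1-(M+\eta')X=Z+(\eta-\eta')X$$
has norm at most $1/2$. Replace $\eta$ by $\eta'$ and $X$ by $X(1+Z')$. The new residual is $Z'^2$, so the invariant is preserved and the degree of the residual doubles.

After $j=\lceil5q\ln(8q/\delta)\rceil$ steps, $\eta\le\delta/2$. Now replace $X$ by $X(1+Z+\dots+Z^{i-1})$, where $i=\lceil\log_4(4q/\delta)\rceil$. This raises the residual to the power $i$. The final residual, again written $Z$, has norm at most $\delta/(4q)$ and degree
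$$k=i\,2^j\le(8q/\delta)^{1+5q\ln2}\le(8q/\delta)^{4q}.$$
Let
$$G=XM\chi=(1-Z)(\chi-\eta R_\eta\chi).$$
It lies in the required span by (11). Lemma 4 gives $\|\chi-\eta R_\eta\chi\|\le q+1$, and hence
$$\|G-\chi\|_\infty\le\eta+(q+1)\|Z\|\le\delta,\qquad\|G\|\le q+1+\delta/2\le2q .$$

(b) If $B=\{a\}$, take $G=\phi_a$. If $B=\{a,b\}$, let $s_i$ and $s_i'$ be the two reduced strings of length $i$, and let $A_i=\phi_{s_i}+\phi_{s_i'}$. On a string with $t\ge1$ runs, $A_i$ equals $2$, $1$ or $0$ according as $i<t$, $i=t$ or $i>t$. Therefore
$$G_r=\sum_{i=1}^{r-1}(-1)^{i-1}A_i+\tfrac12(-1)^{r-1}A_r$$
agrees with $\chi$ except on strings with exactly $r$ runs, where it differs by $(-1)^r/2$. In particular, $\|G_r-\chi\|\le1$. The average of $G_1,\dots,G_k$ is the required detector. □

### 5.3 Main Result

Put $D=n+n^2+\dots+n^q$. The next lemma bounds the depth of our recursion. Related bounds appear in [13] for chains of prefixes and in [9] for chains alternating between two regular languages.

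**Lemma 6 (Chains)** *Along any chain $x_0\sqsubseteq\dots\sqsubseteq x_T$, the class changes at most $D$ times.*

**Proof.** Let $D_k$ be the supremum of the number of changes over an alphabet $B$ of size $k$, so that $D_0=0$. If $x_0$ contains all of $B^n$, there is no change. Otherwise, let $x_\tau$ be the last string that misses some $v\in B^n$. At most one change occurs after $\tau$. Embed $x_0,\dots,x_\tau$ as nested sets of positions of $x_\tau$, and cut $x_\tau$ along $v$. Since $\sim$ is a congruence, each change up to $\tau$ either adds a matched symbol or changes the class within one of the factors. Thus $D_k\le nD_{k-1}+(n-1)+1$. □

**Theorem 4 (Uniform approximation)** *Let $f:\Sigma^*\to[0,1]$ be constant on the classes of $\sim$, and let $0<\gamma\le1$. There is $F\in W_d$ with $|F(x)-f(x)|\le\gamma$ for all $x\in\Sigma^*$, where*
$$d\le D\bigl(8qD(2q)^D/\gamma\bigr)^{4q}.\tag{14}$$
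*For $q=2$, one can take $d\le D^22^D/\gamma$.*

**Proof.** Suppose that every nonempty $B\subseteq\Sigma$ has a $(k,\delta,V)$-detector, with $V\ge2$. For $p\in\Sigma^*$, let $f_p(x)=f(px)$. Let $h(p)\le D$ be the largest number of class changes obtainable by appending symbols to $p$ one at a time. By induction on $h(p)$, we construct $F_p\in W_{kh(p)}$ with
$$\|F_p-f_p\|_\infty\le\delta D\sum_{0\le i<h(p)}V^i.\tag{15}$$

If $h(p)=0$, then $f_p$ is constant and we take $F_p=f_p$. Otherwise, $B=\{a:pa\not\sim p\}$ is nonempty, and $h(pa)<h(p)$ for $a\in B$. Let $G$ be a detector for $B$. Extend $G$ and $\chi$ to $\Sigma^*$ by ignoring symbols outside $B$, which leaves the expansion of $G$ in features unchanged. Given $x$, write $G_t=G(x[1{:}t])$ and $\chi_t=\chi(x[1{:}t])$. Define
$$F_p(x)=f(p)+\sum_{t:\ x[t]\in B}(G_t-G_{t-1})\bigl(F_{p\,x[t]}(x[t+1{:}|x|])-f(p)\bigr).\tag{16}$$

Along the prefixes of $x$, a feature $\phi_{ua}$ jumps only where the greedy matching of $ua$ ends. That position carries $a$, and
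$$\sum_t\bigl(\phi_{ua}(x[1{:}t])-\phi_{ua}(x[1{:}t-1])\bigr)\phi_v(x[t+1{:}|x|])=\phi_{uav}(x).$$
Expanding (16) by linearity thus shows that $F_p\in W_{kh(p)}$.

Replacing each $F_{pa}$ in (16) by $f_{pa}$ changes its value by at most $V\max_{a\in B}\|F_{pa}-f_{pa}\|_\infty$. Put $g_t=f(p\,x[t{:}|x|])-f(p)$, so that $g_{|x|+1}=0$. Since $G_0=0$, and $G_t=G_{t-1}$ when $x[t]\notin B$, the resulting value is
$$f(p)+\sum_t(G_t-G_{t-1})g_t=f(p)+\sum_tG_t(g_t-g_{t+1}).\tag{17}$$

The strings $p\,x[t{:}|x|]$ form a chain, so $\sum_t|g_t-g_{t+1}|\le D$ by Lemma 6. Replacing $G_t$ by $\chi_t$ in (17) therefore changes its value by at most $\delta D$. The value becomes $f(p\,x[t_0{:}|x|])$, where $t_0$ is the first position carrying a symbol of $B$, or $|x|+1$ if there is none. The symbols before $t_0$ do not change the class of $p$, so this value is $f(px)$. This proves (15).

For $p=\epsilon$, the degree is at most $kD$ and the error is at most $\delta DV^D$. Lemma 5(a) with $\delta=\gamma/(D(2q)^D)$ gives (14). For $q=2$, use Lemma 5(b) with $k=\lceil D2^{D-1}/\gamma\rceil$. □

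### 5.4 Optimality and Further Characterization

Exact representation is impossible in general, and for two symbols the dependence on $\gamma$ in Theorem 4 cannot be improved.

**Proposition 2** *Let $f$ be the characteristic function of the $1$-PT language $\{\epsilon\}$. For $d\ge1$, every $F\in W_d$ satisfies $\|F-f\|_\infty\ge1/(4d)$.*

**Proof.** With $s_i,s_i'$ as in Lemma 5(b), consider
$$\mu(F)=F(\epsilon)+\sum_{i=1}^{2d-1}(-1)^i\bigl(F(s_i)+F(s_i')\bigr)+F(s_{2d}).$$
Let $u\in\{a,b\}^*$ with $|u|\le d$. The shortest reduced string over $\{a,b\}$ containing $u$ is unique and has some length $\ell<2d$. Both reduced strings of each greater length contain $u$. Hence
$$\mu(\phi_u)=(-1)^\ell+2\sum_{\ell<i<2d}(-1)^i+1=0 .$$
Features involving other symbols vanish on all the strings used, so $\mu$ vanishes on $W_d$. But $\mu(f)=1$, and $\mu$ is a signed sum of $4d$ evaluations. □

**Corollary 2**

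*(a) A language is PT iff its characteristic function is a uniform limit of finite linear combinations of subsequence features.*

*(b) A probability distribution on $\Sigma^*$ is determined by the numbers $\Pr[u\sqsubseteq x]$, $u\in\Sigma^*$.*

**Proof.** One direction of (a) is Theorem 4. Conversely, if $F\in W_d$ is within $1/3$ of $1_L$, then $L=\{x:F(x)>1/2\}$, which is $d$-PT. For (b), the given numbers determine the expectation of every function in $\bigcup_dW_d$, and hence of every uniform limit of such functions. Every singleton is PT, so (a) applies to it. □

## 6 Learning with a Bounded Subsequence Kernel

This section turns Theorem 1 into a learning guarantee. Margin bounds, including Theorem 4 of [12], also involve the radius of the data, and $\|\phi(x)\|_2$ is unbounded on $\Sigma^*$. We therefore rescale the features. If $u$ has runs of lengths $e_1,\dots,e_r$, put
$$\pi(u)=\prod_{i=1}^r\frac1{2q\,e_i(e_i+1)},\qquad K_\pi(x,x')=\sum_u\pi(u)\phi_u(x)\phi_u(x').\tag{18}$$
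The associated features are $\sqrt{\pi(u)}\,\phi_u$.

**Theorem 5 (Optimal bounded kernel)**

*(a) The embedding of $K_\pi$ has radius $R\le\sqrt2$. It separates every $n$-PT language with a margin $\rho$ satisfying*
$$R^2/\rho^2\le2N^{18N}=2^{O(n^{q-1}\log n)}.$$

*(b) Any Hilbert space embedding of radius $R$ that separates all $n$-PT languages with margin at least $\rho>0$ satisfies $R^2/\rho^2\ge2^{\Omega(n^{q-1}\log n)}$.*

*(c) For nonempty $x,x'$, the value $K_\pi(x,x')$ is computable with $O(|x||x'|\min(|x|,|x'|))$ arithmetic operations.*

**Proof.** (a) Since $\sum_{e\ge1}1/(e(e+1))=1$, the strings with $r$ runs have total weight at most $2^{-r}$. Hence $K_\pi(x,x)\le2$. In the new coordinates, the separator of Theorem 1 has squared norm
$$\sum_u\frac{w_u^2}{\pi(u)}\le N^{14N}\bigl(2qn(n+1)\bigr)^{2N}\le N^{18N}.$$

(b) We use the standard shattering argument. Let $z_1,\dots,z_C$ be the images of representatives of the $C$ classes of $\sim$. Every labeling $\sigma\in\{\pm1\}^C$ is realized with margin $\rho$, so $C\rho\le\|\sum_i\sigma_iz_i\|$. Squaring and averaging over $\sigma$ gives $C\le R^2/\rho^2$. The set $X_q$ of Section 4 shows that $C\ge(\lambda+1)^{(\lambda+1)^{q-1}}$, where $\lambda=\lfloor n/q\rfloor$.

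(c) We adapt the product of subsequence automata of [12] so that it reads a whole run at a time. The vertices are the pairs $(i,j)$ with $0\le i\le|x|$ and $0\le j\le|x'|$. Take a symbol $b$, different from $x[i]$ if $i>0$, and an integer $e\ge1$. Join $(i,j)$ to the pair of positions of the $e$th occurrences of $b$ after $i$ in $x$ and after $j$ in $x'$, when both exist. Give this edge the weight $1/(2qe(e+1))$.

Paths from $(0,0)$ correspond bijectively to common subsequences $u$, and the product of the weights on the path of $u$ is $\pi(u)$. The graph is acyclic, with out-degree at most $\min(|x|,|x'|)$. One pass in topological order therefore computes the sum. □

Hanneke and Kontorovich [6] proved the following bound for the homogeneous hard-margin support vector machine trained on $m$ independent examples. With probability at least $1-\delta$, if the sample has radius $R_m$ and optimal margin $\rho_m>0$, then the generalization error is at most $\frac{648}m(R_m^2/\rho_m^2+\ln\frac1\delta)$. Theorem 5(a) bounds this ratio for every sample.

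**Corollary 3** *For every $n$-PT target and every distribution on $\Sigma^*$, with probability at least $1-\delta$, this algorithm with kernel $K_\pi$ has error at most*
$$\frac{648}m\Bigl(2N^{18N}+\ln\frac1\delta\Bigr).$$

The algorithm needs neither $n$ nor a bound on the length of the strings. For fixed $q$, its sample complexity is polynomial in the VC-dimension of the $n$-PT languages. By Corollary 2(b), $K_\pi$ is also *characteristic*: distinct distributions have distinct mean embeddings. Several common sequence kernels lack this property [1].

## 7 Conclusion

For a fixed alphabet, we determined the worst-case margin of piecewise-testable languages up to a constant in the exponent, and their separation degree up to a factor $1+o(1)$. We also showed that subsequence features approximate their characteristic functions uniformly.

Two questions about approximation remain open. For $q\ge3$, the degree needed for accuracy $\gamma$ is between $\Omega(1/\gamma)$ and $O(\gamma^{-4q})$ in the worst case, for fixed $n$. For fixed $\gamma$, our bound is exponential in $n^q$, and we do not know whether a polynomial in $n$ suffices.

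## References

[1] A. N. Amin, E. N. Weinstein, and D. S. Marks. Biological sequence kernels with guaranteed flexibility. arXiv:2304.03775, 2023.

[2] D. Angluin, J. Aspnes, S. Eisenstat, and A. Kontorovich. On the learnability of shuffle ideals. *Journal of Machine Learning Research*, 14:1513–1531, 2013.

[3] A. Björner. The Möbius function of subword order. In *Invariant Theory and Tableaux*. Springer, 1990.

[4] B. Chazelle. A sharp bound on the $s$-energy and its applications to averaging systems. arXiv:1802.01207, 2018.

[5] C. Cortes, L. Kontorovich, and M. Mohri. Learning languages with rational kernels. In *COLT 2007*, pages 349–364.

[6] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[7] J.-J. Hébrard. An algorithm for distinguishing efficiently bit-strings by their subsequences. *Theoretical Computer Science*, 82:35–49, 1991.

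[8] J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Transactions on Automatic Control*, 58, 2013.

[9] Š. Holub, T. Masopust, and M. Thomazo. On the height of towers of subsequences and prefixes. *Information and Computation*, 265, 2019.

[10] P. Karandikar, M. Kufleitner, and Ph. Schnoebelen. On the index of Simon's congruence for piecewise testability. *Information Processing Letters*, 115, 2015.

[11] P. Karandikar and Ph. Schnoebelen. The height of piecewise-testable languages and the complexity of the logic of subwords. *Logical Methods in Computer Science*, 15(2), 2019.

[12] L. Kontorovich, C. Cortes, and M. Mohri. Kernel methods for learning languages. *Theoretical Computer Science*, 405:223–236, 2008.

[13] T. Masopust and M. Thomazo. On Boolean combinations forming piecewise testable languages. *Theoretical Computer Science*, 682, 2017.

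[14] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[15] G. Schulz. Iterative Berechnung der reziproken Matrix. *Zeitschrift für Angewandte Mathematik und Mechanik*, 13:57–59, 1933.

[16] I. Simon. Piecewise testable events. In *Automata Theory and Formal Languages*, pages 214–222. Springer, 1975.
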